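\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{mathrsfs,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\e}{\varepsilon}
\newcommand{\mE}{\mathbb E}
\newcommand{\mP}{\mathbb P}
\newcommand{\mQ}{\mathbb Q}
\newcommand{\mR}{\mathbb R}
\newcommand{\mU}{\mathbb U}
\newcommand{\mW}{\mathbb W}
\newcommand{\sF}{\mathscr F}
\newcommand{\dd}{\mathbf d}
\allowdisplaybreaks

\begin{document}

\title[A sharp sensor condition for homogenization of filters]{A sharp sensor condition for homogenization of nonlinear filters with correlated noises and L\'evy jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study nonlinear filtering of slow-fast systems with L\'evy jumps. The slow coefficients are bounded, Lipschitz and possibly degenerate. The fast part is dissipative and enters the slow equation through its drift. The Brownian noise of the sensor may be perfectly correlated with that of the slow part. Given a concave modulus of continuity $\omega$, we prove that the filter of the homogenized system approximates that of the slow part, for all such systems and all bounded sensors of the slow variable with modulus $\omega$, if and only if
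$\int_0^1 r^{-1/3}\omega(r)^{-2/3}\dif r=\infty$.
For $\omega(r)=r\log^p(1/r)$ this means $p\le 3/2$, whereas Osgood's condition means $p\le1$. Sufficiency comes with a rate and rests on a pathwise uniqueness theorem that needs no ellipticity. When the integral is finite, we construct a system whose homogenized filter at the final time has no atoms, although along a sequence of scale parameters the slow state is recovered with vanishing mean square error.
\end{abstract}

\maketitle

\section{Introduction}

Many models in climate science and engineering couple a few slow variables with many fast ones, and often only the slow variables have to be estimated. It is then attractive to average out the fast variables, design a filter for the averaged model, and feed it with the real data. The theory of filter homogenization asks when this procedure is justified (cf. \cite{inpy,kus,q17}).

Fix $T>0$ and a filtered probability space $(\Omega,\sF,\{\sF_t\}_{t\in[0,T]},\mP)$ with the usual conditions. For $0<\e\le 1/2$, consider the slow-fast system on $\mR^n\times\mR^m$ and the observation on $\mR^d$ studied by Qiao \cite{q19}:
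\begin{equation}\label{sys}
\left\{\begin{aligned}
\dif X^\e_t&=b_1(X^\e_t,Z^\e_t)\dif t+\sigma_1(X^\e_t)\dif V_t+\int_{\mU}f_1(X^\e_{t-},u)\tilde N_1(\dif t,\dif u),\\
\dif Z^\e_t&=\tfrac1\e b_2(X^\e_t,Z^\e_t)\dif t+\tfrac1{\sqrt\e}\sigma_2(X^\e_t,Z^\e_t)\dif W_t\\
&\qquad+\int_{\mU}f_2(X^\e_{t-},Z^\e_{t-},u)\tilde N_2^\e(\dif t,\dif u),\\
\dif Y^\e_t&=h(X^\e_t)\dif t+\sigma_3\dif V_t+\sigma_4\dif B_t,
\end{aligned}\right.
\end{equation}
started at $(x_0,z_0,0)$. Here $V,W,B$ are standard $\sF_t$-Brownian motions, and $V$ has dimension $l$. The $\sF_t$-Poisson random measures $N_1,N_2^\e$ have $\sigma$-finite characteristic measures $\nu_1,\nu_2/\e$ on a standard Borel space $\mU$, and a tilde denotes compensation. These five noises are independent. The constant matrices satisfy $\sigma_3\sigma_3'+\sigma_4\sigma_4'=I$. The case $\sigma_4=0$ of perfect correlation is allowed.

We also treat the observation with jumps
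\begin{equation}\label{sys2}
\check Y^\e_t=Y^\e_t+\int_0^t\!\int_{\mU_3}f_3(u)\tilde N_\lambda(\dif s,\dif u)+\int_0^t\!\int_{\mU\setminus\mU_3}g_3(u)N_\lambda(\dif s,\dif u).
\end{equation}
The measure $N_\lambda$ has compensator $\lambda(X^\e_{t-},u)\dif t\,\nu_3(\dif u)$ and is obtained by thinning a further independent Poisson measure. With $\sigma_3=(0,I)$ and $\sigma_4=0$, this is the correlated noise model of \cite{q19} with time-independent coefficients.

Let $\pi^\e_t$ be the filter of $X^\e_t$. In \cite{q19} it is compared with a measure $\pi^0_t$ built from the homogenized signal $X^0$, under hypotheses that ask for no regularity of the bounded sensor $h$ and no nondegeneracy of $\sigma_1$ or $\sigma_4$. However, $X^0$ is driven there by the true noise $V$. Under the reference measure $V$ has the drift $-\sigma_3'h(X^\e)$, so computing $\pi^0_t$ still requires the multiscale model. The reduced filter that one can actually run is $\Pi_t(Y^\e)$, where $\Pi_t$ is the filtering map of the homogenized system. This raises a question: \emph{how regular must the sensor be for $\pi^0_t$, and hence $\pi^\e_t$, to be close to $\Pi_t(Y^\e)$?}

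We answer it for bounded Lipschitz slow coefficients and a dissipative fast part. If $h$ is bounded and has a concave modulus of continuity $\omega$ with
\begin{equation}\label{O}
\int_0^1\frac{\dif r}{r^{1/3}\,\omega(r)^{2/3}}=\infty,\tag{O}
\end{equation}
then $\Pi_t(Y^\e)$ approximates $\pi^\e_t$, with a rate that is uniform in the correlation (Theorem \ref{suff}). For every $\omega$ violating \eqref{O} there are a system and a sensor with modulus $\omega$ for which no $\e$-independent function of the observation approximates $\pi^\e_T$, even along a subsequence (Theorem \ref{nec}). The threshold is also visible for Lipschitz sensors. The approximation is uniform over our class of systems up to Lipschitz constants of order $\log^{3/2}(1/\e)$, and not beyond this order (Corollary \ref{lip}).

Let us compare these results and their proofs with earlier work. Firstly, filter homogenization with correlated noises was studied by Lucic and Heunis \cite{lh} and by Beeson, Namachchivaya and Perkowski \cite{bnp1,bnp2}. The last two papers allow more general couplings between the scales, but they assume $\sigma_4\sigma_4'>0$ and a Lipschitz or smooth sensor. Like \cite{bk,bnp2}, we represent the signal as a functional of the noises under the reference measure. Comparing filters through total variation estimates is an idea found in \cite{kls}.

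Secondly, this representation requires strong solutions of a degenerate equation with the non-Lipschitz drift $-\sigma_1\sigma_3'h$. Without nondegeneracy, the classical criterion is Osgood's condition $\int_0^1\dif r/\omega(r)=\infty$ (cf. \cite{fz}). Much rougher drifts are admissible for elliptic or hypoelliptic noise \cite{cdr,ver,wz}. We show that a drift lying in the range of the noise is regularized however degenerate the noise is, and that \eqref{O} measures the gain exactly (Corollary \ref{uniq} and Theorem \ref{nec}). We have not found this criterion in the literature.

Thirdly, the exponent has a simple explanation. In time $\tau$, a sensor of slope $K$ turns an error $\ell$ across the directions of the noise into an error $K\tau\ell$ along them. Along these directions the noise averages the sensor out, so the error must be turned back before it can be amplified again. Lipschitz coefficients do this with a factor $\sqrt\tau$. A cycle therefore takes a time of order $K^{-2/3}$. The same scaling is known for nilpotent linear It\^o systems \cite{pw}.

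Finally, our counterexample runs infinitely many such cycles in finite time. Cascades of time intervals go back to Tsirelson \cite{ts}. Hess-Childs and Rowan \cite{hr} recently used a cascade of spatial scales to disprove pathwise uniqueness for additive noise and drifts of negative regularity. Our drift is almost Lipschitz near the threshold, and the fast variable switches the cascade off.

In Section \ref{s2} we prove the stability estimate behind \eqref{O}. Section \ref{s3} shows that \eqref{O} is sufficient and necessary for the class of systems \eqref{sys}. Section \ref{s4} treats the observation \eqref{sys2}, and Section \ref{s5} concludes.

Throughout, $|\cdot|$ is the Euclidean or Hilbert--Schmidt norm and $\|\cdot\|_2$ is the $L^2$ norm of a random variable. Unless otherwise stated, the constants $C$ depend only on $T$, $x_0$, $z_0$, the dimensions and the numbers $L,\alpha$ below. In particular they do not depend on $\e$ or $\omega$.

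\section{Stability of some processes}\label{s2}

In this section we estimate the averaging error, and then study how the sensor amplifies it.

\subsection{The slow-fast system}

We use the following hypotheses.

\medskip\noindent{\bf Assumption 1.} There are $L,\alpha>0$ such that:

\smallskip\noindent$(\mathbf H_1)$ The maps $b_1$, $\sigma_1$ and $x\mapsto f_1(x,\cdot)\in L^2(\nu_1)$ are bounded by $L$ and $L$-Lipschitz.

\smallskip\noindent$(\mathbf H_2)$ The map $b_2$ is continuous, and the maps $\sigma_2$ and $(x,z)\mapsto f_2(x,z,\cdot)\in L^2(\nu_2)$ are $L$-Lipschitz. All three have norm at most $L(1+|x|+|z|)$, and
\begin{multline*}
2\langle z-z',b_2(x,z)-b_2(x',z')\rangle+|\sigma_2(x,z)-\sigma_2(x',z')|^2\\
+\int_{\mU}|f_2(x,z,u)-f_2(x',z',u)|^2\nu_2(\dif u)\le-2\alpha|z-z'|^2+L|x-x'|^2 .
\end{multline*}

These conditions follow from the Lipschitz, growth and dissipativity hypotheses of \cite{q19}. We do not use the ellipticity of $\sigma_2$ assumed there, nor the superquadratic confinement, which is incompatible with linear growth of $b_2$. The coefficients are monotone, so \eqref{sys} has a unique strong solution \cite{gk}.

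\subsection{The homogenized equation}

Let $Z^{x,z}$ solve the fast equation with $\e=1$, initial value $z$, and the slow variable frozen at $x$. It\^o's formula and $(\mathbf H_2)$ give
\begin{gather*}
\mE|Z^{x,z}_t-Z^{x',z'}_t|^2\le e^{-2\alpha t}|z-z'|^2+C|x-x'|^2,\\
\mE|Z_t^{x,z}|^2\le e^{-\alpha t}|z|^2+C(1+|x|^2).
\end{gather*}
By contraction in the quadratic Wasserstein distance there is a unique invariant probability $\bar p(x,\cdot)$, with second moment at most $C(1+|x|^2)$. The same bounds show that $\bar b_1(x):=\int b_1(x,z)\bar p(x,\dif z)$ is bounded and Lipschitz, and that
\begin{equation}\label{erg}
|\mE b_1(x,Z^{x,z}_t)-\bar b_1(x)|\le Ce^{-\alpha t}(1+|x|+|z|).
\end{equation}
The homogenized system, started at $(x_0,0)$, is
\begin{equation}\label{hom}
\left\{\begin{aligned}
\dif X^0_t&=\bar b_1(X^0_t)\dif t+\sigma_1(X^0_t)\dif V_t+\int_{\mU}f_1(X^0_{t-},u)\tilde N_1(\dif t,\dif u),\\
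\dif Y^0_t&=h(X^0_t)\dif t+\sigma_3\dif V_t+\sigma_4\dif B_t .
\end{aligned}\right.
\end{equation}

The next inequality will be used twice. It is an elementary relative of the stochastic sewing lemma \cite{le}.

\begin{lemma}\label{split}
For a bounded progressively measurable process $\xi$, $\theta>0$ and $t_0\le t$,
\begin{multline*}
\Big\|\int_{t_0}^t\xi_s\dif s\Big\|_2\le\big(\theta+\sqrt{2\theta(t-t_0)}\big)\sup_{t_0\le s\le t}\|\xi_s\|_2\\
+(t-t_0)\sup_{t_0+\theta\le s\le t}\big\|\mE[\xi_s|\sF_{s-\theta}]\big\|_2 ,
\end{multline*}
where an empty supremum is zero.
\end{lemma}

\begin{proof}
The times $s\le t_0+\theta$ account for the term with $\theta$. For later times, the variables $\xi_s-\mE[\xi_s|\sF_{s-\theta}]$ have norm at most $\|\xi_s\|_2$. Two of them are orthogonal when their times differ by at least $\theta$. Expanding the square of their integral gives the square root term. The conditional expectations give the last term.
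\end{proof}

Set
\[
R^\e_t:=\int_0^t\big(b_1(X^\e_s,Z^\e_s)-\bar b_1(X^\e_s)\big)\dif s,\qquad \delta_\e:=\sqrt{\e\log(1/\e)} .
\]

\begin{lemma}\label{res}
Suppose that Assumption 1 holds. Let $\bar\mP$ be equivalent to $\mP$. Suppose that under $\bar\mP$ the compensators of $N_1,N^\e_2$ are unchanged and $(V+\int_0^\cdot v_s\dif s,W)$ is an $\sF_t$-Brownian motion, where $v$ is progressively measurable and $|v|\le2L$. Then $\sup_{t\le T}\|R^\e_t\|_2\le C\delta_\e$ in $L^2(\bar\mP)$.
\end{lemma}

\begin{proof}
We work under $\bar\mP$ and freeze the slow variable as in \cite{kh}. By $(\mathbf H_1)$ we have $\|X^\e_t-X^\e_s\|_2\le C\sqrt{|t-s|}$. By $(\mathbf H_2)$ and It\^o's formula, $\sup_t\|Z^\e_t\|_2\le C$.

Put $\theta=\delta_\e^2/\alpha$ and fix $s\ge\theta$. Let $\hat Z$ solve the fast equation on $[s-\theta,s]$, starting from $Z^\e_{s-\theta}$, with the slow variable frozen at $X^\e_{s-\theta}$. Then
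\[
\|Z^\e_s-\hat Z_s\|_2^2\le\frac L\e\int_{s-\theta}^se^{-2\alpha(s-r)/\e}\|X^\e_r-X^\e_{s-\theta}\|_2^2\dif r\le C\theta .
\]
Together with \eqref{erg}, this shows that the integrand $\xi_s$ of $R^\e$ satisfies
\[
\|\bar\mE[\xi_s|\sF_{s-\theta}]\|_2\le C\sqrt\theta+Ce^{-\alpha\theta/\e}\le C\delta_\e .
\]
Since $|\xi|\le 2L$, Lemma \ref{split} completes the proof.
\end{proof}

Taking $\bar\mP=\mP$ and applying Gronwall's inequality, we get
\begin{equation}\label{strong}
\sup_{t\le T}\|X^\e_t-X^0_t\|_2\le C\delta_\e .
\end{equation}

\subsection{The inverse equation}

By a \emph{modulus} we mean a continuous concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(r)\ge r$. The last requirement is a normalization, since adding $r$ to a nonzero concave modulus of continuity does not affect \eqref{O}. A map $g$ \emph{has modulus} $\omega$ if $|g(x)-g(x')|\le\omega(|x-x'|)$.

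A modulus is increasing, and $K(r):=\omega(r)/r\ge1$ is nonincreasing. Hence
\begin{equation}\label{K}
\omega(r)\le K(\ell)(r+\ell),\qquad K(\Lambda\ell)\ge K(\ell)/\Lambda,\qquad r\ge0,\ \ell>0,\ \Lambda\ge1 .
\end{equation}
For $S,\delta>0$ define $\Psi_S(\delta)>\delta$ by
\[
\int_\delta^{\Psi_S(\delta)}\frac{\dif r}{r^{1/3}\omega(r)^{2/3}}=\int_\delta^{\Psi_S(\delta)}K(r)^{-2/3}\frac{\dif r}r=S .
\]
Under \eqref{O}, $\Psi_S(\delta)\to0$ as $\delta\to0$. Since $K\ge1$, we also have $\Psi_S(\Lambda\delta)\le\Psi_{S+\log\Lambda}(\delta)$.

Let $g:\mR^n\to\mR^l$ be bounded by $L$ and have modulus $\omega$. For a Brownian motion $\hat V$, we call
\begin{equation}\label{inv}
\dif\bar X_t=\bar b_1(\bar X_t)\dif t+\sigma_1(\bar X_t)\big(\dif\hat V_t-g(\bar X_t)\dif t\big)+\int_{\mU}f_1(\bar X_{t-},u)\tilde N_1(\dif t,\dif u),
\end{equation}
with $\bar X_0=x_0$, the \emph{inverse equation}. When $\sigma_3=I$ and $g=h$, it expresses the signal through the observation $\hat V$ and the jumps.

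In the rest of this section write $b,\sigma,f,X$ for $\bar b_1,\sigma_1,f_1,X^0$. The arguments apply on any filtered space carrying the noises $V,N_1$. We compare $X$ with a c\`adl\`ag adapted process $X'$ such that
\begin{equation}\label{pert}
\begin{aligned}
X'_t=x_0&+\int_0^tb(X'_s)\dif s+\int_0^t\sigma(X'_s)(\dif V_s-v_s\dif s)\\
&+\int_0^t\!\int_{\mU}f(X'_{s-},u)\tilde N_1(\dif s,\dif u)+R_t,\qquad v_s:=g(X'_s)-g(X_s),
\end{aligned}
\end{equation}
where $R_0=0$ and $\sup_t\|R_t\|_2\le\delta$. Split $\Delta:=X'-X$ into a part along the noise and a remainder:
\[
\Delta_t=\sigma(X_t)a_t+e_t,\qquad a_t:=-\int_0^tv_s\dif s .
\]
All these processes are bounded in $L^2$. The first lemma shows that, on average, $g$ responds weakly to a displacement along the noise.

\begin{lemma}\label{shift}
Suppose that Assumption 1 holds, and let $X^x$ solve the first equation of \eqref{hom} from $x$. For $0<\theta\le1$, $a\in\mR^l$ and $\ell>0$,
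\[
\big|\mE\big[g(X^x_\theta+\sigma(x)a)-g(X^x_\theta)\big]\big|\le\frac{C|a|}{\sqrt\theta}+K(\ell)\big(C|a|\sqrt\theta+\ell\big).
\]
\end{lemma}

\begin{proof}
As $g$ is bounded, we may assume $|a|\le\sqrt\theta$. Let $\tilde X$ solve the same equation as $X^x$ with $V_t+ta/\theta$ in place of $V_t$. The Cameron--Martin theorem and Pinsker's inequality give $|\mE g(\tilde X_\theta)-\mE g(X^x_\theta)|\le L|a|/\sqrt\theta$.

The extra drift has integral at most $L|a|$. By Gronwall's inequality, $\|\tilde X_t-X^x_t\|_2\le C|a|$ for $t\le\theta$, and so $\|\tilde X_t-x\|_2\le C\sqrt\theta$. Now $\tilde X_\theta-X^x_\theta-\sigma(x)a$ is the sum of
\[
\frac1\theta\int_0^\theta(\sigma(\tilde X_t)-\sigma(x))a\,\dif t
\]
and of the three integrals over $[0,\theta]$ of the differences of $b,\sigma,f$ at $\tilde X$ and $X^x$. Each term has $L^2$ norm at most $C|a|\sqrt\theta$. Apply \eqref{K} to compare $g(\tilde X_\theta)$ with $g(X^x_\theta+\sigma(x)a)$.
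\end{proof}

The next lemma is the key step.

\begin{lemma}\label{block}
Under Assumption 1 there are $c\in(0,1]$ and $C_0\ge1$, independent of $\omega$, with the following property. Let $\ell\ge\delta$, $\kappa:=K(\ell)^{-1/3}$, and $[t_0,t_1]\subset[0,T]$ with $t_1-t_0\le c\kappa^2$. Then
\[
\sup_{t_0\le t\le t_1}\big(\kappa\|a_t\|_2+\|e_t\|_2\big)\le C_0\big(\kappa\|a_{t_0}\|_2+\|e_{t_0}\|_2+\ell\big).
\]
\end{lemma}

\begin{proof}
Let $M$ be the left side plus $\ell$. In this proof the constants $C$ do not depend on $c$. Since $\kappa\le1$, on $[t_0,t_1]$ we have
\begin{equation}\label{crude}
\|a_t\|_2+\|\Delta_t\|_2\le CM\kappa^{-1},\qquad \|v_t\|_2\le CM\kappa^{-4}.
\end{equation}

\emph{Step 1.} Let $w$ be a matrix-valued function which is bounded by $C$ and has Lipschitz constant at most $C/\kappa$. We claim that
\begin{equation}\label{avg}
\Big\|\int_{t_0}^tw(X_s)v_s\dif s\Big\|_2\le C\sqrt c\,M\kappa^{-1},\qquad t_0\le t\le t_1 .
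\end{equation}
Put $\theta=c\kappa^4$. For $s\in[t_0+\theta,t_1]$ set $r=s-\theta$ and
\[
D_s:=g\big(X_s+\sigma(X_r)a_r\big)-g(X_s).
\]
We have
\[
\Delta_s-\sigma(X_r)a_r=e_s+\sigma(X_s)(a_s-a_r)+(\sigma(X_s)-\sigma(X_r))a_r .
\]
By \eqref{crude} and $\mE[|X_s-X_r|^2|\sF_r]\le C\theta$, its $L^2$ norm is at most
\[
M+C\theta M\kappa^{-4}+C\sqrt\theta M\kappa^{-1}\le CM .
\]
So \eqref{K} yields
\[
\|v_s-D_s\|_2\le CM\kappa^{-3}.
\]
Next, $|D_s|\le\kappa^{-3}(L|a_r|+\ell)$, and this bound is $\sF_r$-measurable. Conditioning on $\sF_r$ gives
\[
\|(w(X_s)-w(X_r))D_s\|_2\le C\kappa^{-1}\sqrt\theta\cdot M\kappa^{-4}\le CM\kappa^{-3}.
\]
Finally, the Markov property of $X$ and Lemma \ref{shift} give
\[
\|\mE[D_s|\sF_r]\|_2\le C\theta^{-1/2}M\kappa^{-1}+\kappa^{-3}\big(C\sqrt\theta M\kappa^{-1}+\ell\big)\le Cc^{-1/2}M\kappa^{-3}.
\]
These three estimates imply $\|\mE[w(X_s)v_s|\sF_r]\|_2\le Cc^{-1/2}M\kappa^{-3}$. By Lemma \ref{split}, the left side of \eqref{avg} is at most
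\[
Cc\kappa^3\cdot M\kappa^{-4}+c\kappa^2\cdot Cc^{-1/2}M\kappa^{-3},
\]
which proves the claim. With $w=I$ we obtain
\begin{equation}\label{aest}
\kappa\|a_t-a_{t_0}\|_2\le C\sqrt c\,M .
\end{equation}

\emph{Step 2.} Mollify $\sigma$ at scale $\kappa$, so that
\[
|\sigma^\kappa-\sigma|\le C\kappa,\qquad|\nabla\sigma^\kappa|\le C,\qquad|\nabla^2\sigma^\kappa|\le C/\kappa .
\]
Put $e^\kappa_t:=\Delta_t-\sigma^\kappa(X_t)a_t$. Then $|e^\kappa_t-e_t|\le C\kappa|a_t|$. By \eqref{pert},
$\dif\Delta_t=-\sigma(X_t)v_t\dif t+\dif J_t+\dif R_t$, where
\begin{align*}
\dif J_t={}&(b(X'_t)-b(X_t))\dif t+(\sigma(X'_t)-\sigma(X_t))(\dif V_t-v_t\dif t)\\
&+\int_{\mU}(f(X'_{t-},u)-f(X_{t-},u))\tilde N_1(\dif t,\dif u).
\end{align*}
Since $a$ is absolutely continuous, integration by parts gives
\[
e^\kappa_t-e^\kappa_{t_0}=\int_{t_0}^t(\sigma^\kappa-\sigma)(X_s)v_s\dif s-\int_{t_0}^t\big(\dif\sigma^\kappa(X_s)\big)a_s+(J_t-J_{t_0})+(R_t-R_{t_0}).
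\]
We bound the four terms in $L^2$. The first is at most $C\sqrt cM$, by \eqref{avg} with $w=(\sigma^\kappa-\sigma)/\kappa$. By It\^o's formula and $(\mathbf H_1)$, the semimartingale $\sigma^\kappa(X)$ has drift bounded by $C/\kappa$, and the predictable bracket of its martingale part has density at most $C$. So the second term is at most
\[
C\big(c\kappa^2\cdot\kappa^{-1}+\sqrt c\,\kappa\big)M\kappa^{-1}\le C\sqrt cM .
\]
Since $|v|\le2L$, the third is at most $C\sqrt c\,\kappa\sup_{[t_0,t_1]}\|\Delta_s\|_2\le C\sqrt cM$. The fourth is at most $2\ell$.

Combining these bounds with \eqref{aest}, we find
\[
M\le C_1\big(\kappa\|a_{t_0}\|_2+\|e_{t_0}\|_2+\ell\big)+C_1\sqrt c\,M
\]
for some $C_1\ge1$. Take $c=(2C_1)^{-2}$ and $C_0=2C_1$.
\end{proof}

We can now prove the main result of the section.

\begin{theorem}\label{stab}
Suppose that Assumption 1 holds, and that $g$ is bounded by $L$ and has modulus $\omega$. Then every $X'$ as in \eqref{pert} satisfies
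\[
\sup_{t\le T}\|X'_t-X_t\|_2\le C\,\omega\big(\Psi_C(\delta)\big).
\]
\end{theorem}

\begin{proof}
Put $\Lambda=(2C_0)^{3/2}$, $\ell_k=\Lambda^k\delta$ and $\kappa_k=K(\ell_k)^{-1/3}$. By \eqref{K}, $\kappa_k\le\kappa_{k+1}\le\Lambda^{1/3}\kappa_k$. Let $s_0=0$ and $s_{k+1}=(s_k+c\kappa_k^2)\wedge T$. Finitely many of the intervals $[s_k,s_{k+1}]$ cover $[0,T]$.

We claim that $\kappa_k\|a_{s_k}\|_2+\|e_{s_k}\|_2\le\ell_k$. This is clear for $k=0$. If it holds for $k$, Lemma \ref{block} gives
\begin{equation}\label{ind}
\kappa_k\|a_t\|_2+\|e_t\|_2\le2C_0\ell_k,\qquad s_k\le t\le s_{k+1}.
\end{equation}
The claim for $k+1$ follows, because $2C_0\Lambda^{1/3}=\Lambda$.

By \eqref{ind}, $\|\Delta_t\|_2\le C\ell_k/\kappa_k\le C\omega(\ell_k)$ on $[s_k,s_{k+1}]$. If $s_k<T$, then
\[
\int_\delta^{\ell_k}K(r)^{-2/3}\frac{\dif r}r\le\Lambda^{2/3}\log\Lambda\sum_{i<k}\kappa_i^2\le\frac{\Lambda^{2/3}\log\Lambda}{c}\,T .
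\]
Thus $\ell_k\le\Psi_C(\delta)$, and the theorem follows.
\end{proof}

\begin{corollary}\label{uniq}
Under the hypotheses of Theorem \ref{stab} and \eqref{O}, equation \eqref{inv} has a strong solution and pathwise uniqueness holds.
\end{corollary}

\begin{proof}
Let $X,X'$ be two solutions with the same noises. By Girsanov's theorem, $V:=\hat V-\int_0^\cdot g(X_s)\dif s$ is a Brownian motion under an equivalent measure which leaves the compensator of $N_1$ unchanged. Then $X$ solves the first equation of \eqref{hom}, and \eqref{pert} holds with $R=0$. Letting $\delta\to0$ in Theorem \ref{stab} gives $X=X'$.

Girsanov's theorem also produces a weak solution from \eqref{hom}. By the Yamada--Watanabe theorem for equations with jumps \cite{blp}, weak existence and pathwise uniqueness imply strong existence.
\end{proof}

In this subsection Assumption 1 was used only to know that $b,\sigma,f$ are bounded and Lipschitz.

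\section{Convergence of nonlinear filters with correlated sensor noises}\label{s3}

In this section we show that \eqref{O} is the exact condition for the class of systems \eqref{sys}.

\subsection{The filtering problems}

We make the following hypothesis on the sensor.

\medskip\noindent{\bf Assumption 2.} $(\mathbf H_h)$ The sensor $h$ is bounded by $L$ and has modulus $\omega$.

\medskip
For a c\`adl\`ag adapted process $X$ put
\[
\gamma[X]:=\exp\Big\{\int_0^Th(X_s)\cdot\dif Y^\e_s-\frac12\int_0^T|h(X_s)|^2\dif s\Big\},\qquad \dif\mQ:=\gamma[X^\e]^{-1}\dif\mP .
\]
Under $\mQ$ the processes
\[
\hat V:=V+\int_0^\cdot\sigma_3'h(X^\e_s)\dif s,\qquad \hat B:=B+\int_0^\cdot\sigma_4'h(X^\e_s)\dif s
\]
are independent Brownian motions, and $Y^\e=\sigma_3\hat V+\sigma_4\hat B$. The same holds for $\e=0$. So the laws of all the $Y^\e$, $\e\geq0$, are equivalent to the Wiener measure $\mW$. By the Cauchy--Schwarz inequality,
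\begin{equation}\label{cs}
\mE H(Y^\e)\le e^{T\sup|h|^2/2}\Big(\int H\dif\mW\Big)^{1/2}\qquad\text{for Borel } 0\le H\le1 .
\end{equation}

Define the filter $\pi^\e_t$, and a Borel map $\Pi_t$ on paths, by
\[
\pi^\e_t:=\mP(X^\e_t\in\cdot\,|\sF^{Y^\e}_t),\qquad \Pi_t(Y^0):=\mP(X^0_t\in\cdot\,|\sF^{Y^0}_t).
\]
The map $\Pi_t$ is determined $\mW$-almost everywhere, so $\Pi_t(Y^\e)$ is well defined. The measure $\pi^0_t$ of \cite{q19} is the conditional law of $X^0_t$ given $\sF^{Y^\e}_t$ under $\gamma[X^0]\dif\mQ$. We use the bounded Lipschitz distance
\[
\dd(\mu,\mu'):=\sup\{|\mu(\phi)-\mu'(\phi)|:\ |\phi|\le1,\ \mathrm{Lip}(\phi)\le1\}.
\]

\subsection{Sufficiency of the condition (O)}

We begin with a standard consequence of Bayes' formula.

\begin{lemma}\label{bayes}
Let $\dif\bar\mP=\Gamma\dif\mP$ be a probability with $\Gamma>0$, and let $\mathscr G$ be a sub-$\sigma$-field. Let $\mu$ be the $\mP$-conditional law of a random vector $\zeta$ given $\mathscr G$, and $\bar\mu$ the $\bar\mP$-conditional law of $\bar\zeta$ given $\mathscr G$. Then
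\[
\mE\,\dd(\mu,\bar\mu)\le\mE(2\wedge|\zeta-\bar\zeta|)+2\mE|1-\Gamma|\le\bar\mE|\zeta-\bar\zeta|+4\mE|1-\Gamma| .
\]
\end{lemma}

\begin{proof}
Put $\hat\Gamma=\mE[\Gamma|\mathscr G]$. Comparing both measures with the $\mP$-conditional law of $\bar\zeta$ gives
\[
\dd(\mu,\bar\mu)\le\mE\big[2\wedge|\zeta-\bar\zeta|+|1-\Gamma/\hat\Gamma|\,\big|\mathscr G\big].
\]
Moreover $\mE|\Gamma-\Gamma/\hat\Gamma|=\mE|\hat\Gamma-1|\le\mE|\Gamma-1|$. This proves the first inequality. The second follows by changing the measure in the first term.
\end{proof}

\begin{theorem}\label{suff}
Suppose that Assumptions 1--2 and \eqref{O} hold. Then
\[
\sup_{t\le T}\mE\,\dd\big(\pi^\e_t,\Pi_t(Y^\e)\big)\le C\,\omega\big(\omega(\Psi_C(\delta_\e))\big),
\]
where $C$ does not depend on $\e,\omega,\sigma_3,\sigma_4$. The right side tends to $0$ as $\e\to0$.
\end{theorem}

\begin{proof}
The map $g:=\sigma_3'h$ is bounded by $L$ and has modulus $\omega$. Under $\mQ$, let $\bar X$ be the strong solution of \eqref{inv} driven by $\hat V$ and $N_1$. Set $\dif\bar\mP:=\gamma[\bar X]\dif\mQ$. Under $\bar\mP$ the processes
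\[
\bar V:=\hat V-\int_0^\cdot\sigma_3'h(\bar X_s)\dif s,\qquad\bar B:=\hat B-\int_0^\cdot\sigma_4'h(\bar X_s)\dif s
\]
and $W$ are independent Brownian motions, and the compensators of $N_1,N^\e_2$ are unchanged. The pair $(\bar X,Y^\e)$ solves \eqref{hom} with the noises $\bar V,\bar B,N_1$. Therefore
\begin{equation}\label{repr}
\Pi_t(Y^\e)=\bar\mP(\bar X_t\in\cdot\,|\sF^{Y^\e}_t).
\end{equation}

We have $\dif V=\dif\bar V-(g(X^\e)-g(\bar X))\dif t$. So under $\bar\mP$, equation \eqref{pert} holds with $(X,X',V,R)$ replaced by $(\bar X,X^\e,\bar V,R^\e)$. Lemma \ref{res} and Theorem \ref{stab} give
\[
\sup_{t\le T}\big(\bar\mE|X^\e_t-\bar X_t|^2\big)^{1/2}\le D:=C\omega(\Psi_C(\delta_\e)).
\]
By \eqref{K} with $\ell=D$, the relative entropy of $\bar\mP$ with respect to $\mP$ is
\[
\frac12\bar\mE\int_0^T|h(X^\e_s)-h(\bar X_s)|^2\dif s\le2T\omega(D)^2 .
\]
Pinsker's inequality yields $\mE|1-\dif\bar\mP/\dif\mP|\le2\sqrt T\omega(D)$. By \eqref{repr} and Lemma \ref{bayes}, the error is at most $D+8\sqrt T\omega(D)$. The result follows from $D\le\omega(D)$ and the concavity of $\omega$.
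\end{proof}

\begin{remark}
Let $\omega(r)=r\log^p(1/r)$ near $0$. For $0\le p<3/2$ and small $\delta$ we have $\Psi_C(\delta)\le\delta\exp\{C\log^{2p/3}(1/\delta)\}$, so the error is at most $\e^{1/2-o(1)}$. For $p=3/2$ we have $\Psi_C(\delta)=\delta^{\exp(-C)}$, so it is still bounded by a positive power of $\e$. We do not claim that these powers are optimal.
\end{remark}

\begin{remark}\label{qiao}
Two related estimates hold under Assumptions 1--2 for every modulus.

(a) The relative entropy of $\mP$ with respect to $\gamma[X^0]\dif\mQ$ is $\frac12\mE\int_0^T|h(X^\e_s)-h(X^0_s)|^2\dif s$. So \eqref{strong} and Lemma \ref{bayes} give $\mE\,\dd(\pi^\e_t,\pi^0_t)\le C\omega(\delta_\e)$. Thus $\pi^0_t$ approaches $\Pi_t(Y^\e)$ exactly when $\pi^\e_t$ does. The example below does not contradict the convergence proved in \cite{q19}. It shows that $\pi^0_t$ need not be close to any reduced filter.

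(b) Suppose that $\sigma_4\sigma_4'$ is invertible. Choose $\bar\mP$ by shifting only $B$, so that $B+\int_0^\cdot\sigma_4'(\sigma_4\sigma_4')^{-1}(h(X^\e_s)-h(X^0_s))\dif s$ becomes a Brownian motion. Then \eqref{repr} holds with $\bar X=X^0$. As in (a), $\mE\,\dd(\pi^\e_t,\Pi_t(Y^\e))\le C(\sigma_4)\omega(\delta_\e)$. So the obstruction can occur only when $\sigma_4\sigma_4'$ is singular.
\end{remark}

\subsection{Necessity of the condition (O)}

We first construct a family of systems and prove two lemmas about it. Take $n=4$, $m=1$, $l=d=3$, $\sigma_3=I$, $\sigma_4=0$, $f_1=f_2=0$, $x_0=0$ and $z_0=0$.

Define $A$ by $A^{3/2}=36\cdot64\sqrt3$. Let $k_0\ge1$, and let $K_k>0$, $k\ge k_0$, be such that the numbers $\tau_k:=AK_k^{-2/3}$ satisfy
\begin{equation}\label{tau}
\tau_k\ge2^{-k},\qquad\sum_{k\ge k_0}\tau_k\le\min\{T/4,1\}.
\end{equation}
The times $t_k:=T/2+2\sum_{k'\ge k}\tau_{k'}$ decrease to $T/2$. Let $\chi_k$ and $\hat\chi_k$ be the symmetric tent functions of height $1$ on the first and the second half of $[t_{k+1},t_k]$, respectively. Thus $\int\chi_k^2=\tau_k/3$ and $\int\hat\chi_k=\tau_k/2$. Put $\psi(t)=\min\{1,(1-2t/T)^+\}$.

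The slow state is $X^\e_t=(t,r^\e_t,p_t,q_t)$, where
\begin{equation}\label{ex}
\left\{\begin{aligned}
\dif r^\e_t&=\psi(t)\sin Z^\e_t\,\dif t,\qquad \dif Z^\e_t=-\e^{-1}Z^\e_t\dif t+\e^{-1/2}\dif W_t,\\
\dif p_t&=\dif V^1_t,\\
\dif q_t&=\sum_{k\ge k_0}4^{-k}\chi_k(t)\big(\cos(4^kp_t)\dif V^2_t+\sin(4^kp_t)\dif V^3_t\big).
\end{aligned}\right.
\end{equation}
By \eqref{tau} the summands are uniformly bounded and uniformly Lipschitz in $(t,p)$, and at most one of them is nonzero at each point. So Assumption 1 holds with constants depending only on $T$. The homogenized signal is $X^0_t=(t,0,p_t,q_t)$.

Let $[q]_k$ be $q$ truncated to $[-2^{-k},2^{-k}]$. Given $2^k$-Lipschitz functions $\eta_k:\mR\to[0,1]$, define $h=(h^1,0,0)$ by
\begin{equation}\label{sensor}
h^1(t,r,p,q):=\frac18\sum_{k\ge k_0}\eta_k(r)\,\hat\chi_k(t)\,K_k[q]_k .
\end{equation}
The $k$-th summand is bounded by $2^{-k}K_k$ and is $4K_k$-Lipschitz. Again at most one summand is nonzero at each point. In the first half of each stage the phase of $p$ is written into $q$, and in the second half $q$ is frozen and read by the sensor.

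The coordinate $r^\e$ is constant after time $T/2$, and it decides which stages are read. Its size is as follows.

\begin{lemma}\label{clt}
As $\e\to0$, $r^\e_T/\sqrt\e$ converges in law to a nondegenerate centred Gaussian variable.
\end{lemma}

\begin{proof}
Let $Z^z$ be the Ornstein--Uhlenbeck process in \eqref{ex} with $\e=1$, started at $z$. The function $\Phi(z)=\int_0^\infty\mE\sin Z^z_t\,\dif t$ satisfies $\frac12\Phi''-z\Phi'=-\sin z$, $\Phi(0)=0$ and $|\Phi'|\le1$. It\^o's formula gives
\[
\frac{r^\e_T}{\sqrt\e}=\int_0^{T/2}\psi(t)\Phi'(Z^\e_t)\dif W_t+\sqrt\e\int_0^{T/2}\psi'(t)\Phi(Z^\e_t)\dif t .
\]
The last term tends to zero in $L^2$. By ergodicity, the bracket of the first converges in probability to a constant, which is positive since $\Phi'\not\equiv0$. The martingale central limit theorem applies.
\end{proof}

For $k_0\le i\le\infty$ set
\[
h_i(t,q):=\frac18\sum_{k_0\le k<i}\hat\chi_k(t)K_k[q]_k,\qquad Y^{(i)}:=V+\Big(\int_0^\cdot h_i(t,q_t)\dif t,0,0\Big).
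\]
For finite $i$, consider on the Wiener space, with coordinate process $y$, the Lipschitz equation
\begin{equation}\label{trunc}
\begin{aligned}
\dif p^i_t&=\dif y^1_t-h_i(t,q^i_t)\dif t,\\
\dif q^i_t&=\sum_{k\geq k_0}4^{-k}\chi_k(t)\big(\cos(4^kp^i_t)\dif y^2_t+\sin(4^kp^i_t)\dif y^3_t\big),
\end{aligned}
\end{equation}
started at $0$. Put $F_i(y):=(p^i_T,q^i_T)$. By Girsanov's theorem and pathwise uniqueness for \eqref{trunc},
\begin{equation}\label{recover}
(p_T,q_T)=F_i(Y^{(i)})\qquad\mP\text{-a.s.}
\end{equation}
So each truncated sensor determines the signal. The next lemma shows that different truncations decode the same data differently.

\begin{lemma}\label{sep}
For $k_0\le k\le i<i'<\infty$ and $\delta>0$,
\[
\mW\big(|F_i-F_{i'}|\le\delta\big)\le3\cdot4^{-k}+C_k\sqrt\delta,
\]
where $C_k$ depends only on $k$, $T$ and the $K_{k'}$ with $k_0\le k'<k$.
\end{lemma}

\begin{proof}
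Let $G$ be Gaussian with any mean and standard deviation $\varsigma>0$. By unimodality, the density of $G$ modulo $\pi$ is at most $1/\pi+1/(\varsigma\sqrt{2\pi})$. Hence $|\sin G|\le u$ has probability at most $(1+2/\varsigma)u$, and
\begin{equation}\label{gauss}
\mE|\sin G|^{-1/2}\le2\sqrt{1+2/\varsigma}\le2+3\varsigma^{-1/2}.
\end{equation}

In the rest of the proof, expectations and the filtration refer to the Wiener space. Let $E_k\in\sF_{t_k}$ be the event that
\[
|q^i_{t_{k'}}|\vee|q^{i'}_{t_{k'}}|\le2^{-k'}\qquad\text{for all }k'\ge k .
\]
Then $E_k\subset E_{k+1}$. Both $q^i_{t_k}$ and $q^{i'}_{t_k}$ have second moment $\frac13\sum_{k'\ge k}16^{-k'}\tau_{k'}\le16^{-k}$. Chebyshev's inequality gives $\mW(E_k^c)\le3\cdot4^{-k}$.

Put $\varphi_k:=4^k(p^{i'}_{t_k}-p^i_{t_k})/8$. Since $q^i,q^{i'}$ are constant on the support of $\hat\chi_k$, for $k\le i$ we have
\[
\varphi_k=\frac{\varphi_{k+1}}4-\frac{4^kK_k\tau_k}{128}\Big([q^{i'}_{t_k}]_k-\mathbf 1_{k<i}\,[q^i_{t_k}]_k\Big).
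\]
Let $\tilde\varphi_k$ be the right side with the two truncations removed. Then $\varphi_k=\tilde\varphi_k$ on $E_k$.

On the support of $\chi_k$ the phase difference $4^k(p^{i'}-p^i)$ is constant and equals $2\varphi_{k+1}$. Hence over this interval the continuous martingales $q^{i'}-q^i$ and $q^{i'}$ have brackets
\[
4\sin^2(\varphi_{k+1})\,16^{-k}\tau_k/3\qquad\text{and}\qquad16^{-k}\tau_k/3 .
\]
These are $\sF_{t_{k+1}}$-measurable, so each of the two increments is Gaussian given $\sF_{t_{k+1}}$. Recall that $K_k\tau_k^{3/2}=36\cdot64\sqrt3$. Thus, given $\sF_{t_{k+1}}$, the variable $\tilde\varphi_k$ is Gaussian with standard deviation $18$ if $k=i$, and $36|\sin\varphi_{k+1}|$ if $k<i$.

Set $u_k:=\mE[|\sin\varphi_k|^{-1/2};E_k]$. Then $u_k\le\mE[|\sin\tilde\varphi_k|^{-1/2};E_{k+1}]$, and \eqref{gauss} gives
\[
u_i\le4,\qquad u_k\le2+\tfrac12u_{k+1}\quad(k<i).
\]
So $u_k\le4$ for all $k_0\le k\le i$. Write $\Xi_t:=(p^{i'}_t-p^i_t,q^{i'}_t-q^i_t)$. Since $|\sin\varphi_k|\le4^k|\Xi_{t_k}|$, we get
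\[
\mE\big[|\Xi_{t_k}|^{-1/2};E_k\big]\le4\cdot2^k .
\]

On $[t_k,T]$ the two processes solve the same equation. Its Lipschitz constant in $(p,q)$ is bounded in terms of the $K_{k'}$ with $k'<k$. Apply It\^o's formula to $(\beta+|\Xi_t|^2)^{-1/4}$. The drift is at most a constant times this quantity, uniformly in $\beta>0$. Gronwall's inequality and $\beta\downarrow0$ give $\mE[|\Xi_T|^{-1/2};E_k]\le C_k$. Markov's inequality completes the proof.
\end{proof}

\begin{theorem}\label{nec}
Let $\omega$ be a modulus for which \eqref{O} fails. Then there is a system of the form \eqref{ex}--\eqref{sensor}, satisfying Assumptions 1--2, with the following properties.
\begin{enumerate}
\item[(i)] The homogenized filter $\Pi_T(Y^0)$ almost surely has no atoms. Pathwise uniqueness fails for \eqref{inv} with $g=h$.
\item[(ii)] Along some sequence $\e_j\to0$,
\[
\mE\big|X^{\e_j}_T-\mE[X^{\e_j}_T|\sF^{Y^{\e_j}}_T]\big|^2\to0 .
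\]
\item[(iii)] For every Borel map $\Theta$ from $C([0,T];\mR^3)$ to the probability measures on $\mR^4$,
\[
\liminf_{\e\to0}\mE\,\dd\big(\pi^\e_T,\Theta(Y^\e)\big)>0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: the parameters.} Take $K_k=K(2^{-k})$. As \eqref{O} fails, $\sum_kK_k^{-2/3}<\infty$. Also $K_k\le2^k\omega(1)$. So \eqref{tau} holds if $k_0$ is large. The values of the $k$-th summand in \eqref{sensor} at $x$ and $x'$ differ by at most
\[
\min\{4K_k|x-x'|,\ 2\omega(2^{-k})\}\le4\omega(|x-x'|).
\]
At most two summands contribute to $h(x)-h(x')$. Hence $h$ is bounded and has modulus $\omega$.

Let $\varrho_j=2^{-j^2/2}$. For $j^2\le k<(j+1)^2$, let $\eta_k(r)$ be $1$ for $|r|\le\varrho_j$, be $0$ for $|r|\ge\varrho_j+\varrho_j^2$, and be affine in $|r|$ in between. Its Lipschitz constant is $2^{j^2}\le2^k$. Since $\eta_k(0)=1$, we have $Y^0=Y^{(\infty)}$. On the other hand, for large $j$,
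\begin{equation}\label{plateau}
Y^\e=Y^{(j^2)}\quad\text{on the event}\quad A^\e_j:=\{\varrho_j+\varrho_j^2\le|r^\e_T|\le\varrho_{j-1}\}.
\end{equation}

\emph{Step 2: proof of (i).} Let
\[
\Gamma_i:=\exp\Big\{-\int_0^Th_i(t,q_t)\dif V^1_t-\frac12\int_0^Th_i(t,q_t)^2\dif t\Big\}.
\]
Under $\Gamma_i\dif\mP$, the process $Y^{(i)}$ has law $\mW$. Write the law of $(Y^0,(p_T,q_T))$ under $\Gamma_\infty\dif\mP$ as $\mW(\dif y)\,\mathsf m(y,\dif x)$. Since $h_i\to h_\infty$ uniformly, $Y^{(i)}\to Y^0$ uniformly and $\Gamma_i\to\Gamma_\infty$ in $L^1$. By \eqref{recover},
\begin{equation}\label{stable}
\lim_{i\to\infty}\int H(y,F_i(y))\,\mW(\dif y)=\iint H(y,x)\,\mathsf m(y,\dif x)\mW(\dif y)
\end{equation}
for bounded continuous $H$. Weak convergence with a fixed first marginal is stable convergence \cite{jm}. That is, \eqref{stable} holds for every bounded Borel $H$ which is continuous in $x$.

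Let $\vartheta_\delta(x)=(1-|x|/\delta)^+$. Using \eqref{stable} twice and then Lemma \ref{sep}, we get
\begin{align*}
\iiint\vartheta_\delta(x-x')\,\mathsf m(y,\dif x)\mathsf m(y,\dif x')\mW(\dif y)
&=\lim_{i\to\infty}\lim_{i'\to\infty}\int\vartheta_\delta(F_i-F_{i'})\dif\mW\\
&\le3\cdot4^{-k}+C_k\sqrt\delta .
\end{align*}
Let $\delta\to0$ and then $k\to\infty$. It follows that $\mathsf m(y,\cdot)$ has no atoms for $\mW$-almost every $y$. Since $\Gamma_\infty>0$, the $(p,q)$-marginal of $\Pi_T(y)$ is equivalent to $\mathsf m(y,\cdot)$ for almost every $y$. So $\Pi_T(Y^0)$ has no atoms. If pathwise uniqueness held for \eqref{inv}, the Yamada--Watanabe theorem would make $X^0_T$ a function of $\hat V=Y^0$, a contradiction.

\emph{Step 3: proof of (ii).} Take $\e_j=\varrho_{j-1}\varrho_j$. Then $\varrho_j/\sqrt{\e_j}\to0$ and $\varrho_{j-1}/\sqrt{\e_j}\to\infty$, so $\mP(A_j^{\e_j})\to1$ by Lemma \ref{clt}. By \eqref{recover} and \eqref{plateau},
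\[
X^{\e_j}_T-\big(T,0,F_{j^2}(Y^{\e_j})\big)\to0\quad\text{in probability}.
\]
Both terms are bounded in $L^4$, because the coefficients of \eqref{ex} and \eqref{trunc} are uniformly bounded and the densities of the laws of $Y^\e$ are bounded in $L^2(\mW)$. So the convergence holds in $L^2$. The conditional mean is the best $L^2$ estimator, which gives (ii).

\emph{Step 4: proof of (iii).} Let $j=j(\e)$ minimize $|\log(\varrho_j/\sqrt\e)|$. Then $\varrho_{j-1}/\sqrt\e\to\infty$ and $\varrho_{j+1}/\sqrt\e\to0$. The interval $[\varrho_j,\varrho_j+\varrho_j^2]$ has logarithmic length tending to $0$. By Lemma \ref{clt}, $\log|r^\e_T/\sqrt\e|$ converges in law to a continuous distribution. Hence $\mP(A^\e_j\cup A^\e_{j+1})\to1$.

For $\delta\le1$ define
\[
\phi_y(t,r,p,q):=\max_{i\in\{j^2,(j+1)^2\}}\vartheta_\delta\big((p,q)-F_i(y)\big).
\]
By \eqref{recover} and \eqref{plateau},
\[
\mE\,\pi^\e_T(\phi_{Y^\e})=\mE\,\phi_{Y^\e}(X^\e_T)\to1 .
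\]
Let $\Theta'(y,\cdot)$ be the $(p,q)$-marginal of $\Theta(y)$. Bounding the maximum by the sum and using \eqref{cs} and \eqref{stable}, we obtain
\[
\limsup_{\e\to0}\mE\,\Theta(Y^\e)(\phi_{Y^\e})\le C\Big(\iiint\vartheta_\delta(x-x')\,\Theta'(y,\dif x)\mathsf m(y,\dif x')\mW(\dif y)\Big)^{1/2}.
\]
The right side tends to $0$ with $\delta$, because $\mathsf m(y,\cdot)$ has no atoms. Fix $\delta$ so that it is at most $1/2$. The function $\delta\phi_y$ is admissible in the definition of $\dd$, so the lower limit in (iii) is at least $\delta/2$.
\end{proof}

The same construction shows how steep a Lipschitz sensor may be at a given scale separation.

\begin{corollary}\label{lip}
(a) Under Assumption 1, if $|h|\le L$ and $h$ is $K$-Lipschitz with $K\ge1$, then
\[
\sup_{t\le T}\mE\,\dd\big(\pi^\e_t,\Pi_t(Y^\e)\big)\le Ce^{CK^{2/3}}\delta_\e .
\]
For a small enough $c_1>0$, this tends to $0$ uniformly over $K\le c_1\log^{3/2}(1/\e)$.

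(b) There are $c_2,C_2>0$, depending only on $T$, with the following property. For every small $\e$ there are a system satisfying Assumption 1, with constants depending only on $T$, and a sensor with $|h|\le1$ and $\mathrm{Lip}(h)\le C_2\log^{3/2}(1/\e)$, such that $\mE\,\dd(\pi^\e_T,\Pi_T(Y^\e))\ge c_2$.
\end{corollary}

\begin{proof}
For (a), apply Theorem \ref{suff} with $\omega(r)=Kr$. Then $\Psi_C(\delta)=\delta e^{CK^{2/3}}$, and the factor $K^2$ is absorbed in the exponential.

For (b), put $K=C_2\log^{3/2}(1/\e)$ and $i=\lceil\log_2(1/\e)\rceil$. Take $K_k=\min\{K,2^k\}$ for $k\le i$ and $K_k=2^k$ for $k>i$. Then
\[
\sum_{k\ge k_0}\tau_k\le A\sum_{k\ge k_0}2^{-2k/3}+AiK^{-2/3},
\]
so \eqref{tau} holds if $k_0$ and $C_2$ are large in terms of $T$. Let $\eta_k=1$ for $k<i$, $\eta_i(r)=(1-2^i|r|)^+$, and $\eta_k=0$ for $k>i$. The sensor \eqref{sensor} is then bounded by $1$ and $K$-Lipschitz.

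We have $Y^0=Y^{(i+1)}$, so $\Pi_T(y)$ is the Dirac mass at $(T,0,F_{i+1}(y))$. Also $Y^\e=Y^{(i)}$ on the event $\{|r^\e_T|\ge\e\}$, whose probability tends to $1$. Test both filters with $\delta\vartheta_\delta((p,q)-F_i(Y^\e))$, where $\delta\le 1$. By \eqref{cs} and Lemma \ref{sep} with $k=k_0$,
\[
\mE\,\dd\big(\pi^\e_T,\Pi_T(Y^\e)\big)\ge\delta\Big(1-o(1)-e^{T/2}\big(3\cdot4^{-k_0}+C_{k_0}\sqrt\delta\big)^{1/2}\Big).
\]
Here $C_{k_0}$ depends only on $k_0$ and $T$. Choose $k_0$ large and then $\delta$ small.
\end{proof}

\section{Convergence of nonlinear filters with correlated noises and observed jumps}\label{s4}

In this section we extend Theorem \ref{suff} to the observation \eqref{sys2}. Constants may now also depend on the bounds in the following hypothesis.

\medskip\noindent{\bf Assumption 3.} The maps $f_3,g_3,\lambda$ are measurable, $\nu_3$ is $\sigma$-finite, $\nu_3(\mU\setminus\mU_3)<\infty$ and $\int_{\mU_3}|f_3|^2\dif\nu_3<\infty$. Moreover $0<\lambda_0\le\lambda\le1$ for a constant $\lambda_0$, and for all $x,x'$,
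\[
\int_{\mU}(1-\lambda(x,u))^2\nu_3(\dif u)\le L,\qquad\int_{\mU}(\lambda(x,u)-\lambda(x',u))^2\nu_3(\dif u)\le\omega(|x-x'|)^2 .
\]

\subsection{The filtering problems}

Define $\check Y^0$ as in \eqref{sys2}, with $(X^0,Y^0)$ in place of $(X^\e,Y^\e)$. Let $\check\pi^\e_t$ be the conditional law of $X^\e_t$ given $\sF_t^{\check Y^\e}$, and let $\check\Pi_t(\check Y^0)$ be that of $X^0_t$ given $\sF_t^{\check Y^0}$.

The compensator in \eqref{sys2} depends on the signal, so it acts as part of the sensor. Put
\[
\check h(x):=h(x)+\int_{\mU_3}f_3(u)(1-\lambda(x,u))\nu_3(\dif u).
\]
By the Cauchy--Schwarz inequality, $\check h$ is bounded and has modulus $C\omega$. We enlarge $L$ so that $|\check h|\le L$. Define $\hat V,\hat B$ as before with $\check h$ in place of $h$. Set $U=\sigma_3V+\sigma_4B$, $\hat U=\sigma_3\hat V+\sigma_4\hat B$ and
\[
\frac{\dif\mQ}{\dif\mP}:=\mathcal E\Big(-\int_0^\cdot\check h(X^\e_s)\cdot\dif U_s+\int_0^\cdot\!\int_{\mU}\Big(\frac1{\lambda(X^\e_{s-},u)}-1\Big)\tilde N_\lambda(\dif s,\dif u)\Big)_T,
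\]
where $\mathcal E$ is the stochastic exponential. The martingale inside has bounded predictable bracket and jumps larger than $-1$. So $\mQ$ is a probability equivalent to $\mP$.

Under $\mQ$, the noises $\hat V,\hat B,W,N_1,N^\e_2,N_\lambda$ are independent, and $N_\lambda$ is Poisson with characteristic measure $\nu_3$. With $\hat N:=N_\lambda-\dif t\,\nu_3$,
\[
\check Y^\e_t=\hat U_t+\int_0^t\!\int_{\mU_3}f_3(u)\hat N(\dif s,\dif u)+\int_0^t\!\int_{\mU\setminus\mU_3}g_3(u)N_\lambda(\dif s,\dif u).
\]
Its $\mQ$-law does not depend on $\e\ge0$, so $\check\Pi_t(\check Y^\e)$ is well defined. Moreover $\dif\mP/\dif\mQ=\check\gamma[X^\e]$, where
\[
\check\gamma[X]:=\mathcal E\Big(\int_0^\cdot\check h(X_s)\cdot\dif\hat U_s+\int_0^\cdot\!\int_{\mU}(\lambda(X_{s-},u)-1)\hat N(\dif s,\dif u)\Big)_T .
\]

\subsection{The relation between the two filters}

The estimate has the same form as before.

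\begin{theorem}\label{jump}
Suppose that Assumptions 1--3 and \eqref{O} hold. Then
\[
\sup_{t\le T}\mE\,\dd\big(\check\pi^\e_t,\check\Pi_t(\check Y^\e)\big)\le C\,\omega\big(\omega(\Psi_C(\delta_\e))\big)\to0\qquad\text{as }\e\to0 .
\]
For every modulus violating \eqref{O}, the convergence fails for some system satisfying Assumptions 1--3.
\end{theorem}

\begin{proof}
Let $\bar X$ solve \eqref{inv} under $\mQ$ with $g=\sigma_3'\check h$, and set $\dif\bar\mP=\check\gamma[\bar X]\dif\mQ$. The objects $\bar X$, $\check Y^\e$ and $\check\gamma[\bar X]$ are functionals of $(\hat V,\hat B,N_1,N_\lambda)$, and these functionals do not depend on $\e\ge0$. For $\e=0$, Corollary \ref{uniq} gives $\bar X=X^0$ and so $\bar\mP=\mP$. Hence for every $\e$ the $\bar\mP$-law of $(\bar X,\check Y^\e)$ is the $\mP$-law of $(X^0,\check Y^0)$. This is the analogue of \eqref{repr}.

Replacing $\omega$ by $C\omega$ only changes the constants in Theorem \ref{stab}. So, as in the proof of Theorem \ref{suff},
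\[
\sup_{t\le T}\big(\bar\mE|X^\e_t-\bar X_t|^2\big)^{1/2}\le D:=C\omega(\Psi_C(\delta_\e)).
\]
Write $\lambda_s=\lambda(X^\e_s,u)$ and $\bar\lambda_s=\lambda(\bar X_s,u)$. The relative entropy of $\bar\mP$ with respect to $\mP$ equals
\[
\bar\mE\int_0^T\Big[\frac12|\check h(X^\e_s)-\check h(\bar X_s)|^2+\int_{\mU}\Big(\bar\lambda_s\log\frac{\bar\lambda_s}{\lambda_s}-\bar\lambda_s+\lambda_s\Big)\nu_3(\dif u)\Big]\dif s .
\]
The inner integrand is at most $(\bar\lambda_s-\lambda_s)^2/\lambda_0$. So the entropy is at most $C\omega(D)^2$. Pinsker's inequality and Lemma \ref{bayes} give the estimate. The last assertion is Theorem \ref{nec}, with $f_3=g_3=0$ and $\lambda=1$.
\end{proof}

\section{Conclusion}\label{s5}

For slow-fast L\'evy systems with bounded Lipschitz slow coefficients and a dissipative fast part, we have determined the moduli of continuity of a bounded sensor that guarantee convergence to the homogenized filter. They are exactly those satisfying \eqref{O}, and the same condition governs pathwise uniqueness for the inverse equation. When \eqref{O} fails, averaging can destroy information: along a sequence of scale parameters the multiscale signal is asymptotically determined by its observation, while the homogenized signal is not.

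The condition is sharp for the class as a whole, and individual systems may tolerate much rougher sensors, as Remark \ref{qiao}(b) shows. Our example uses a diffusion coefficient that is only Lipschitz. We do not know the critical modulus for smoother coefficients.

\end{document}
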